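# A Short Proof for Differentially Private K-Means Clustering via Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Xiang, Zhu and Rus cluster a sensitive database by repeatedly locating a small dense ball under differential privacy and replacing the nearby points with one weighted center. Their main theorem says that this algorithm is private and approximates the $k$-means cost within a factor $O(k\log n)$. On a domain of diameter one, the additive error is sub-linear in the dimension.

This paper gives a simpler proof. Number the points in reverse order of removal. By the pigeonhole principle, the $j$th point moves by at most $O(\sqrt{\log n})$ times the $\lceil j/4\rceil$th largest distance in an optimal clustering. Squaring and summing this inequality replaces the charging argument of the original proof. It also improves the factor from $O(k\log n)$ to $O(\log n)$, for the same algorithm and the same additive error.

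## 1. INTRODUCTION

Location records from phones and vehicles show where a city's population gathers, but they also show where each person has been. A private clustering algorithm should reveal the former and conceal the latter. Feldman, Xiang, Zhu and Rus [8] designed the algorithm PRIVATE-K-MEAN for this task and applied it to GPS data. The algorithm is a single loop. Our aim is an analysis that is as simple as the loop.

### 1.1 Differential Privacy

An algorithm is differentially private [4, 3] if replacing one record barely changes the distribution of its output. Privacy losses add up over successive computations, and further processing of a private output costs nothing. A loop can therefore be made private by dividing the budget among its iterations, provided that one changed record does not turn into many along the way.

### 1.2 Private Coresets

A private coreset [6] is a weighted set, computed privately, that stands in for the database in later computations. The coreset of [8] arises by moving groups of input points to common centers and discarding a few leftover points. Its quality is governed by the total squared distance that the points move. Bounding this quantity is the main work in the proof, and it is the part that we replace.

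### 1.3 Our Contributions

1. We give a short proof of the main theorem of [8] (Theorem 3.6 there, Theorem 3.5 here). The utility argument consists of one pigeonhole step and the triangle inequality.

2. The proof yields multiplicative error $O(\log n)$ instead of $O(k\log n)$. We know of no earlier analysis of this algorithm that avoids the factor $k$.

The proof cites two outside results, both also cited in [8]. One is composition for differential privacy. The other is the specification of the SMALL-BALL subroutine [15], in terms of which the algorithm is defined. That specification concerns a single ball and says nothing about clustering cost. We use nothing proved in [8].

The scale of the additive error needs care. The domain in [8] is introduced as a cube of side one, but the proof there takes its *diameter* to be one. We prove additive error $\Lambda^2t_{\min}$ for every diameter $\Lambda$, which is the claimed $t_{\min}$ when $\Lambda=1$. For a cube of side one, the claim without the factor $\Lambda^2=d$ is false for every private algorithm (Proposition 3.6).

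Section 2 compares our argument with earlier ones. Section 3 contains the algorithm and the proofs, and Section 4 concludes.

## 2. RELATED WORK

The closest work is the proof in [8]. It uses the pigeonhole principle and Markov's inequality to bound the cost of one iteration by the optimal cost of the best three quarters of the remaining points. It then bounds that cost by a window in the sorted input and shows that each point lies in $O(k)$ windows. It finishes with a weak triangle inequality for squared distances. Trimmed sets of this kind appear earlier in the bicriteria analysis of Feldman and Langberg [7].

From [8] we keep the privacy argument, the union bound, and the ideas of sorting the optimal distances and applying the pigeonhole principle to the optimal centers. Our new step is to bound each point by its rank in the removal order. This removes Markov's inequality, the trimmed sets, the windows and the overlap count.

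**Successive Sampling** Mettu and Plaxton [13] analyze a non-private algorithm that removes a constant fraction of the points in each round. They already compare the radius of a round with a quantile of the distances to $k$ centers, and they obtain a constant factor. To avoid charging a point too often, they split the rounds into residue classes and extract disjoint sets of points [13, Lemmas 3.6–3.9]. In our proof, the corresponding step is the fact that $j\mapsto\lceil j/4\rceil$ is at most four-to-one. The final passage from weighted representatives to $k$ centers is standard; see Guha et al. [10].

**Differentially Private k-means Clustering** Nissim and Stemmer [14] combined the reduction of [8] with a better subroutine and obtained multiplicative error $O(k)$. Constant factors were later reached by other algorithms:

- Kaplan and Stemmer [12] generate candidate centers by locality sensitive hashing and then run a private local search.
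- Ghazi, Kumar and Manurangsi [9] reduce the dimension, build a centroid set and a coreset, and recover centers in the original space.
- Jones, Nguyen and Nguyen [11] and Chaturvedi, Nguyen and Xu [1] use private maximum coverage.
- Dupré la Tour, Henzinger and Saulpic [2] use a greedy descent through a hierarchy of balls.

Several of these have better additive error than PRIVATE-K-MEAN. Our contribution is a simpler and sharper analysis of that algorithm, and we do not improve the best known bounds for the problem.

## 3. DIFFERENTIALLY PRIVATE K-MEANS CLUSTERING ALGORITHM

Section 3.1 explains the idea, Section 3.2 collects the background, and Section 3.3 states and proves the theorem.

The domain $X^d$ is the regular grid with $|X|$ values per axis in a $d$-dimensional cube of Euclidean diameter $\Lambda$. Databases are multisets, balls are closed, and logarithms are natural.

### 3.1 Algorithm Overview

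When $m$ points remain, the algorithm privately finds the center of a nearly smallest ball holding about $3m/(8k)$ of them. It removes that many points nearest to the center, and records the center with the corresponding weight. Once at most $t_{\min}$ points remain, it clusters the weighted centers without further access to the data.

For the analysis, fix an optimal clustering. While at least $j$ points remain, the $j/4$ points that this clustering serves worst form at most a quarter of them. The rest already supply a dense ball. Thus a large optimal distance can matter only for the few points that are removed last.

### 3.2 Background Definitions and Theorems

**Definition 3.1** (Differential Privacy [3, 4])**.** *Two databases of the same size are* neighbors *if one is obtained from the other by replacing at most one point. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if, for all neighbors $S,S'$ and every set $F$ of outputs,*
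$$\Pr[\mathcal A(S)\in F]\le e^{\varepsilon}\Pr[\mathcal A(S')\in F]+\delta .$$

**Theorem 3.2** (Composition [5])**.** *Suppose that an algorithm accesses its input through at most $T$ computations, each of which is $(\varepsilon',\delta')$-differentially private for every fixed value of the earlier outputs. Then the sequence of outputs, and anything computed from that sequence alone, is $(T\varepsilon',T\delta')$-differentially private.*

For a finite set $Q\subseteq\mathbb R^d$, write $\operatorname{dist}(p,Q)=\min_{q\in Q}|p-q|$ and
$$\operatorname{cost}(P,Q)=\sum_{p\in P}\operatorname{dist}^2(p,Q).$$
A point of integer weight $w$ counts as $w$ copies of that point.

**Definition 3.3** (Approximated k-Means)**.** *Let $C^*$ minimize $\operatorname{cost}(P,\cdot)$ over all choices of $k$ centers in $\mathbb R^d$. A choice $C$ of $k$ centers is a $\gamma$-approximation for $P$ with additive error $\eta$ if*
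$$\operatorname{cost}(P,C)\le\gamma\operatorname{cost}(P,C^*)+\eta .$$

The subroutine is due to Nissim, Stemmer and Vadhan [15, Theorem 3.2]. We give its parameters in the form used in [8].

**Theorem 3.4** (Private Center [15])**.** *Given $\varepsilon,\delta,\beta$, there are integers $1\le\Delta_m\le\tau_m$ and reals $\alpha_m\ge1$, all nondecreasing in $m$, with $\alpha_m=O(\sqrt{\log m})$ and*
$$\tau_m=O\Big(\frac{\sqrt d}{\varepsilon}\log\frac1\beta\,\log\frac{md}{\beta\varepsilon\delta}\,\sqrt{\log\frac1{\beta\delta}}\cdot 9^{\log^*(2|X|\sqrt d)}\Big),$$
$$\Delta_m=O\Big(\frac1\varepsilon\log\frac1\beta\,\log\frac{m}{\beta\varepsilon\delta}\cdot 9^{\log^*(2|X|\sqrt d)}\Big),$$
*and an $(\varepsilon,\delta)$-differentially private algorithm* SMALL-BALL *with the following guarantee. Its input is a database $S$ of $m$ points in $X^d$ and an integer $t$ with $\tau_m\le t\le m$. With probability at least $1-\beta$, its output $c$ satisfies:*

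$(\ast)$ *If some ball of radius $r$ contains at least $t$ points of $S$, then at least $t-\Delta_m$ points of $S$ lie within distance $\alpha_m r$ of $c$.*

Three conventions lose no generality.

- The ball in $(\ast)$ may be centered anywhere. Recentering it at a data point at most doubles its radius, and $\alpha_m$ absorbs this factor.
- A multiset is passed to SMALL-BALL in uniformly random order. Privacy for lists that differ in one entry then gives privacy in the sense of Definition 3.1.
- All computed centers lie in the cube, as [8] also assumes in its last step. Clipping a center to the cube preserves privacy and does not increase its distance to any point of the cube.

### 3.3 Problem Statement and Proofs

Algorithm 1 is the algorithm of [8], with rounding and tie-breaking made explicit. From now on $\tau_m,\Delta_m,\alpha_m$ refer to the parameters $(\varepsilon',\delta',\beta')$ of Line 1, and $\alpha=\alpha_n$. The constant $\rho\ge1$ is the approximation ratio of the non-private algorithm in Line 8.

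---

**Algorithm 1:** PRIVATE-K-MEAN$(P,k,\varepsilon,\delta,\beta)$ [8]

**Input:** A database $P$ of $n$ points in $X^d$, an integer $k\ge1$, and parameters $\varepsilon,\delta,\beta$.

**Output:** $k$ centers.

1. $T\leftarrow\frac{8k}{3}\log n$, and $(\varepsilon',\delta',\beta')\leftarrow(\varepsilon/T,\ \delta/T,\ \beta/T)$
2. $t_{\min}\leftarrow\frac{8k}{3}\tau_n$, $\ S\leftarrow P$, $\ D\leftarrow\emptyset$
3. **while** $|S|>t_{\min}$ **do**
4. $\qquad m\leftarrow|S|$, $\ w\leftarrow\lceil 3m/(8k)\rceil$, $\ t\leftarrow w+\Delta_m$
5. $\qquad c\leftarrow$ SMALL-BALL$(S,t)$ with parameters $\varepsilon',\delta',\beta'$
6. $\qquad$ add $c$ to $D$ with weight $w$
7. $\qquad$ remove from $S$ its $w$ points nearest to $c$, breaking ties lexicographically
8. **return** a $\rho$-approximation $C$ for the weighted set $D$, with no additive error

---

**Theorem 3.5.** *Let $P$ be a database of $n>t_{\min}$ points in $X^d$, where*
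$$t_{\min}=O\Big(\frac{k\sqrt d}{\varepsilon'}\log\frac1{\beta'}\,\log\frac{nd}{\beta'\varepsilon'\delta'}\,\sqrt{\log\frac1{\beta'\delta'}}\cdot 9^{\log^*(2|X|\sqrt d)}\Big)$$
*is the threshold in Line 2.*

- ***(i)*** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private, even if $D$ is released along with $C$.*
- ***(ii)*** *With probability at least $1-\beta$, its output $C$ is a $\gamma$-approximation for $P$ with additive error $\eta$, where*
$$\gamma=25\rho\alpha^2=O(\log n)\qquad\text{and}\qquad\eta=\Lambda^2t_{\min}.$$

For $\Lambda=1$ this is Theorem 3.6 of [8], with $O(\log n)$ in place of $O(k\log n)$.

*Proof.* The number of iterations and the values $m,w,t$ in each of them depend only on $n$ and the public parameters. There are fewer than $T$ iterations. Indeed, if iteration $i$ takes place, then $ne^{-3(i-1)/(8k)}\ge m>t_{\min}>2$. Hence $ne^{-3i/(8k)}>2e^{-3/8}>1$, that is, $i<T$.

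In every iteration $3m/(8k)>\tau_n\ge\tau_m\ge\Delta_m$, so
$$\tau_m\ \le\ t=\Big\lceil\frac{3m}{8k}+\Delta_m\Big\rceil\ \le\ \Big\lceil\frac{3m}{4k}\Big\rceil\ \le\ m. \tag{1}$$
Thus Theorem 3.4 applies to every call.

***(i, Privacy Guarantee)*** For a fixed $c$, Line 7 maps neighbors to neighbors. To see this, sort $m-1$ common points of the two databases in the order used by Line 7. Both databases retain the last $m-1-w$ of these, and each retains only $m-w$ points in all.

By induction, once the earlier centers are fixed, neighboring inputs give neighboring databases $S$ in the next call to SMALL-BALL. That call is therefore $(\varepsilon',\delta')$-differentially private as a function of $P$. Since $D$ and $C$ are computed from the centers and the public weights, Theorem 3.2 proves (i).

***(ii, Utility Guarantee)*** Table 1 fixes the notation. The points $p_j$ and the numbers $a_j$ are ordered separately, so $a_j$ need not be the distance belonging to $p_j$.

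Table 1: Notation for part (ii)

| Symbol | Meaning |
|---|---|
| $C^*$, $\mathrm{OPT}$ | Optimal $k$ centers for $P$, and their cost. |
| $a_1\ge\dots\ge a_n$ | The distances from the points of $P$ to $C^*$, sorted. Thus $\sum_j a_j^2=\mathrm{OPT}$. |
| $p_1,\dots,p_s$ | The $s\le t_{\min}$ points that are never removed. |
| $p_{s+1},\dots,p_n$ | The removed points, from last removed to first, in any order within an iteration. They form $P_{\mathrm e}$. |
| $q_j$, for $j>s$ | The center of the iteration that removes $p_j$. These points form $D$, with multiplicity. |

There are three steps.

- Step 1: With probability at least $1-\beta$, every call satisfies $(\ast)$.
- Step 2: In that event, $|p_j-q_j|\le\alpha\,a_{\lceil j/4\rceil}$ for all $j>s$.
- Step 3: Consequently, $\operatorname{cost}(P,C)\le25\rho\alpha^2\,\mathrm{OPT}+\Lambda^2t_{\min}$.

**Step 1** Given the earlier calls, each call violates $(\ast)$ with probability at most $\beta'$. The total failure probability is at most $T\beta'=\beta$. Assume from now on that no call fails.

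**Step 2** Put $r=a_{\lceil j/4\rceil}$, and consider the start of the iteration that removes $p_j$. The points $p_1,\dots,p_j$ are all still in $S$, so $m\ge j$. At most $\lceil j/4\rceil-1<m/4$ points of $P$ are farther than $r$ from $C^*$. Hence the $k$ balls of radius $r$ around $C^*$ cover at least $3m/4$ points of $S$. One of them contains at least $\lceil 3m/(4k)\rceil$ points, which is at least $t$ by (1).

By $(\ast)$, at least $t-\Delta_m=w$ points of $S$ lie within $\alpha r$ of $q_j$. Since $p_j$ is among the $w$ points nearest to $q_j$, we get $|p_j-q_j|\le\alpha r$.

**Step 3** Each index equals $\lceil j/4\rceil$ for at most four values of $j$, so Step 2 gives
$$E:=\Big(\sum_{j>s}|p_j-q_j|^2\Big)^{1/2}\le2\alpha\sqrt{\mathrm{OPT}}. \tag{2}$$
For any set $Q$ of centers, $\operatorname{dist}(p_j,Q)$ and $\operatorname{dist}(q_j,Q)$ differ by at most $|p_j-q_j|$. By the triangle inequality in $\mathbb R^{n-s}$, the numbers $\sqrt{\operatorname{cost}(P_{\mathrm e},Q)}$ and $\sqrt{\operatorname{cost}(D,Q)}$ therefore differ by at most $E$. Apply this with $Q=C$ and with $Q=C^*$, using Line 8 in between:
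$$\begin{aligned}
\sqrt{\operatorname{cost}(P_{\mathrm e},C)}
&\le E+\sqrt{\operatorname{cost}(D,C)}\\
&\le E+\sqrt{\rho\operatorname{cost}(D,C^*)}\\
&\le E+\sqrt\rho\,\big(E+\sqrt{\mathrm{OPT}}\big)\ \le\ 5\alpha\sqrt{\rho\,\mathrm{OPT}}.
\end{aligned}$$
The last inequality uses (2) and $\alpha,\rho\ge1$. Each of the $s\le t_{\min}$ remaining points adds at most $\Lambda^2$ to the cost, which proves (ii). $\square$

Step 2 also closes a small gap in [8]. The ball exhibited there is only shown to hold $3m/(8k)$ points, while the subroutine's guarantee requires $\Delta_m$ more. Omitting Markov's inequality doubles the count, which covers the difference.

The next proposition is not used in the proof. It shows why the diameter must appear in the statement, and is a version of an observation in [12, Section 1].

**Proposition 3.6.** *Let $X^d=\{0,1\}^d$, so that $\Lambda^2=d$, and let $k=2$. Suppose that an $(\varepsilon,\delta)$-differentially private algorithm $\mathcal A$, on every database of $n$ points, returns with probability at least $1-\beta$ a $\gamma$-approximation with additive error $d/16$, for some finite $\gamma$. Then $1-\beta\le2e^{\varepsilon-d/8}+\delta$.*

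*Proof.* Let $P_v$ consist of a vertex $v$ and $n-1$ copies of the origin. Its optimal cost is zero, and it is a neighbor of $P_0$. Hence
$$1-\beta\le\Pr\big[\operatorname{dist}^2(v,\mathcal A(P_v))\le d/16\big]\le e^\varepsilon\Pr\big[\operatorname{dist}^2(v,\mathcal A(P_0))\le d/16\big]+\delta .$$
Fix $c\in\mathbb R^d$ and choose $v$ uniformly. Independently, each coordinate contributes at least $1/4$ to $|v-c|^2$ with probability at least $1/2$. If $|v-c|^2\le d/16$, at most $d/4$ coordinates do so. By Hoeffding's inequality this has probability at most $e^{-d/8}$. Now average the display over $v$ and take a union bound over the two centers of $\mathcal A(P_0)$. $\square$

Take $n=d$ and fix $\varepsilon,\delta,\beta$ with $\beta+\delta<1$. Then $t_{\min}=o(d)$, so for large $d$ the hypothesis $n>t_{\min}$ holds and $t_{\min}\le d/16$. The proposition thus rules out additive error $t_{\min}$ on the cube of side one.

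## 4. CONCLUSION

The utility of PRIVATE-K-MEAN follows from the single inequality $|p_j-q_j|\le\alpha\,a_{\lceil j/4\rceil}$, which compares the order of removal with the sorted optimal distances. It gives a shorter proof of the theorem of [8] and removes the factor $k$ from the multiplicative error.

The proof uses only the privacy of the subroutine and property $(\ast)$. Any private subroutine with radius factor $\alpha$ therefore gives multiplicative error $O(\alpha^2)$. For example, the subroutine of [14, Theorem 3.5] has $\alpha=O(1)$, at the price of an extra factor $n^{0.1}$ in $\tau_n$ and $\Delta_n$. With it, Algorithm 1 already has constant multiplicative error, where the earlier analysis gave $O(k)$.
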